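\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\HHH}{\boldsymbol{\mathcal H}}
\newcommand{\Se}{\mathcal S_e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{An exact condition for the strong convergence of inexact inertial projective splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alves, Navarro Caballero and Marcavillaca proved that an inexact inertial projective splitting algorithm converges strongly if its stepsizes stay in a compact subset of $(0,\infty)$, its first inertial sequence is bounded and its second is square summable. We replace these hypotheses by one divergent-series condition, which allows unbounded inertia, stepsizes tending to zero or infinity, and error tolerances tending to one. For their stepsizes and every positive tolerance, the condition is necessary as well as sufficient. It remains necessary for large classes of vanishing or exploding stepsizes. The partial sums of the same series give an iteration-complexity bound for arbitrary parameters, and we prove lower bounds of the same order. In particular, no rule for choosing the inertial parameters, adaptive or not, improves the worst-case rate $k^{-1/2}$ of the inexact algorithm.
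\end{abstract}

\section{Introduction}

Projective splitting (PS) goes back to Eckstein and Svaiter \cite{ES08,ES09}. Later work has added (i) linear compositions and coupled systems \cite{ACS14}; (ii) asynchronous block iterations, exact \cite{CE18} and inexact \cite{Mad26}; (iii) forward steps \cite{JE22}; and (iv) inertia with relative errors \cite{AGM24}.

A PS method treats each operator in a sum separately. From one approximate resolvent step per operator it builds a half-space containing all primal-dual solutions, and it moves by projection.

Projecting the current iterate gives weak convergence. Haugazeau's device \cite{Hau68,BC01} is to project the \emph{initial} point onto the intersection of two half-spaces, which gives strong convergence. It was applied to inexact proximal point methods in \cite{SS00} and to PS in \cite{ACS15}; see also the survey \cite{Com24}. Bounded inertia was added to such schemes in \cite{DYCR18,ACM24}. The closest work to ours is that of Alves, Navarro Caballero and Marcavillaca \cite{ANM25}. Their PS algorithm has stepsizes $\lambda_i^k$, a relative-error tolerance $\sigma$, and inertial parameters $\alpha_k,\beta_k\ge0$. They prove strong convergence and an $O(k^{-1/2})$ residual bound \cite[Theorems 3.13 and 3.14]{ANM25} assuming
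\begin{equation}\label{eq:old}
0<\underline\lambda\le\lambda_i^k\le\overline\lambda,\qquad \sigma<1,\qquad \sup_k\alpha_k<\infty,\qquad \sum_k\beta_k^2<\infty .
\end{equation}

We determine what the same algorithm actually needs. Let the tolerance $\sigma_k$ vary, and put $\tau_k=(1-\sigma_k^2)\min_i\min\{\lambda_i^k,1/\lambda_i^k\}$. Our condition is
\begin{equation}\label{eq:C}
\sum_{k:\ \beta_k\le\eta\tau_k}\Big(\frac{\tau_k}{1+\alpha_k}\Big)^2=\infty\qquad\text{for every }\eta>0. \tag{C}
\end{equation}
The results are as follows.
\begin{itemize}
\item Condition \eqref{eq:C} alone implies strong convergence (Theorem \ref{th:conv}). Its partial sums bound the iteration-complexity for all parameter sequences (Theorem \ref{th:comp}).
\item For stepsizes as in \eqref{eq:old}, any $\sigma\in(0,1)$ and arbitrary sequences $(\alpha_k)$, $(\beta_k)$, convergence is guaranteed \emph{if and only if} \eqref{eq:C} holds. Theorem \ref{th:iff} proves this and extends it to vanishing or exploding stepsizes.
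\item The complexity bound has matching lower bounds, in the senses of Theorems \ref{th:online} and \ref{th:large}. The first of these holds even against adaptive parameter rules.
\end{itemize}
Without inertia, and with a common bounded stepsize and a fixed tolerance, \eqref{eq:C} becomes the condition $\sum_k\lambda_k^2=\infty$ of Br\'ezis and Lions \cite{BL78} for the classical proximal point method. Slow examples for Haugazeau's method on intersections of convex sets were given by Pang \cite{Pan15}. We know of no earlier necessary condition on the inertial parameters of this algorithm. Our lower bounds concern the algorithm and not the problem class, since anchored and regularized proximal methods have better residual bounds \cite{Kim21,AMS16}.

Section \ref{sec:basic} fixes notation. Section \ref{sec:main} proves the convergence and complexity theorems, Section \ref{sec:slow} proves their converses, and Section \ref{sec:conc} concludes. Two standard facts are proved in the appendices.

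\section{Notation and basic results}\label{sec:basic}

\subsection{Notation}

All spaces are real Hilbert spaces, and $P_C$ is the projection onto a closed convex set $C$. For a maximal monotone $T$ and $\eps\ge0$, we write $y\in T^{[\eps]}(x)$ if $\ip{x-x'}{y-y'}\ge-\eps$ whenever $y'\in T(x')$.

Fix $n\ge2$, $\gamma>0$, spaces $\HH_0,\dots,\HH_{n-1}$, and $\HH_n=\HH_0$. Points of $\HHH=\HH_0\times\dots\times\HH_{n-1}$ are written $p=(z,w_1,\dots,w_{n-1})$. Projections, gradients and distances in $\HHH$ refer to the norm $\|p\|_\gamma^2=\gamma\|z\|^2+\sum_{i<n}\|w_i\|^2$.

\subsection{Basic results}

The first lemma comes from \cite{SS01} and is proved by expanding the square.

\begin{lemma}\label{lem:err}
Let $\lambda>0$, $\eps\ge0$ and $\sigma\in[0,1)$. Then $\|\lambda b-a\|^2+2\lambda\eps\le\sigma^2(\|a\|^2+\|\lambda b\|^2)$ if and only if
\begin{equation}\label{eq:err}
\ip ab-\eps\ge\tfrac12(1-\sigma^2)\big(\lambda^{-1}\|a\|^2+\lambda\|b\|^2\big).
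\end{equation}
In that case $\eps\le\sigma^2\|a\|\|b\|$.
\end{lemma}

\begin{lemma}\label{lem:proj}
Let $z\ne z^0$, let $\ell$ be affine with gradient $V$, and let $V^\perp$ be the component of $V$ orthogonal to $z-z^0$. Put $H=\{\ell\le0\}$ and $W=\{z':\ip{z^0-z}{z'-z}\le0\}$.
\begin{itemize}
\item[(a)] If $\ell(z)\le0$, then $P_{H\cap W}(z^0)=z$.
\item[(b)] If $z^+=z-aV^\perp$ with $a\ge0$, $a\|V\|\le\|z-z^0\|$ and $\ell(z^+)=0$, then $P_{H\cap W}(z^0)=z^+$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds because $z=P_W(z^0)$. In (b) both constraints are active at $z^+$, and $z^0-z^+=aV+b(z^0-z)$ with $b=1+a\ip V{z-z^0}/\|z-z^0\|^2\ge0$.
\end{proof}

\section{The inertial projective splitting algorithm with general parameters}\label{sec:main}

The problem is to find $z\in\HH_0$ with
\begin{equation}\label{eq:prob}
0\in\sum_{i=1}^nG_i^*T_i(G_iz),
\end{equation}
under the standing assumptions of \cite{ANM25}:
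\begin{itemize}
\item[A1.] Each $T_i\colon\HH_i\rightrightarrows\HH_i$ is maximal monotone.
\item[A2.] Each $G_i\colon\HH_0\to\HH_i$ is linear and bounded, and $G_n=I$.
\item[A3.] Problem \eqref{eq:prob} has a solution.
\end{itemize}

\noindent{\bf The extended-solution set.} For $p\in\HHH$ put $w_n=-\sum_{i<n}G_i^*w_i$, and likewise for points carrying indices or accents. The set
\[
\Se=\{p\in\HHH: w_i\in T_i(G_iz),\ i=1,\dots,n\}
\]
is nonempty, closed and convex (see Appendix \ref{app:aux}).

\medskip
\noindent{\bf The separators.} Given $y_i^k\in T_i^{[\eps_i^k]}(x_i^k)$, let
\[
\varphi_k(p)=\sum_{i=1}^n\big(\ip{G_iz-x_i^k}{y_i^k-w_i}-\eps_i^k\big).
\]
By the definition of the enlargement, $\varphi_k\le0$ on $\Se$. Since $\sum_{i=1}^nG_i^*w_i=0$, the function $\varphi_k$ is affine, and
\[
\|\nabla\varphi_k\|_\gamma^2=\gamma^{-1}\Big\|\sum_{i=1}^nG_i^*y_i^k\Big\|^2+\sum_{i<n}\|x_i^k-G_ix_n^k\|^2
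\]
\cite[Lemma 3.1]{ANM25}. This norm and $\sum_i\eps_i^k$ are the residuals by which complexity is measured.

\medskip
\noindent{\bf Algorithm 1} (\cite{ANM25}). Take $p^{-1}=p^0\in\HHH$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose $\alpha_k,\beta_k\ge0$, $\sigma_k\in[0,1)$ and $\lambda_1^k,\dots,\lambda_n^k>0$. Set
\begin{equation}\label{eq:inertia}
\wt p^k=p^k+(1+\beta_k)\alpha_k(p^k-p^{k-1})+\beta_k(p^k-p^0).
\end{equation}
\item For $i=1,\dots,n$, find $y_i^k\in T_i^{[\eps_i^k]}(x_i^k)$ such that
\[
\|\lambda_i^k(y_i^k-\wt w_i^k)+x_i^k-G_i\wt z^k\|^2+2\lambda_i^k\eps_i^k\le\sigma_k^2\big(\|G_i\wt z^k-x_i^k\|^2+\|\lambda_i^k(y_i^k-\wt w_i^k)\|^2\big).
\]
\item Set $p^{k+1}=P_{H_k\cap W_k}(p^0)$, where $H_k=\{\varphi_k\le0\}$ and $W_k=\{p:\ip{p^0-p^k}{p-p^k}_\gamma\le0\}$.
\end{enumerate}

\noindent{\bf Additional notation.} A \emph{run} is any realization of Algorithm 1 on a problem satisfying A1--A3. Put
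\[
p^*=P_{\Se}(p^0),\qquad d_0=\|p^*-p^0\|_\gamma,\qquad L^2=\max\{1,1/\gamma\}\Big\|\sum_{i=1}^nG_i^*G_i\Big\|.
\]
Recall that $\tau_k=(1-\sigma_k^2)\min_i\min\{\lambda_i^k,1/\lambda_i^k\}\in(0,1]$. For $\eta\in(0,1]$ define $I(\eta)=\{k:\beta_k\le\eta\tau_k\}$ and
\begin{equation}\label{eq:N}
N(\eta)=\min\Big\{N:\ \eta^2\sum_{k\in I(\eta),\,k<N}\frac{\tau_k^2}{(1+\alpha_k)^2}\ge1\Big\},
\end{equation}
with $\min\emptyset=\infty$. No term of the sum exceeds $1$, so
\begin{equation}\label{eq:Nbasic}
N(\eta)\ge\eta^{-2},\qquad \eta^2\sum_{k\in I(\eta),\,k<N(\eta)}\frac{\tau_k^2}{(1+\alpha_k)^2}\le2 .
\end{equation}
Some remarks are in order.
\begin{itemize}
\item[(i)] Formula \eqref{eq:inertia} merges the two extrapolations of \cite{ANM25}, where $\sigma_k$ is constant. We omit the stopping test $\nabla\varphi_k=0$ used there. When it is met, $H_k=\HHH$ and the proofs below are unaffected.
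\item[(ii)] The algorithm is well defined and $\Se\subseteq H_k\cap W_k$ (Appendix \ref{app:well}).
\item[(iii)] If \eqref{eq:C} holds, every $N(\eta)$ is finite. If it fails, then $N(\eta)=\infty$ for all small $\eta$, because $I(\eta)$ shrinks as $\eta$ decreases.
\item[(iv)] Suppose $\inf_k\tau_k>0$. For bounded $(\alpha_k)$, \eqref{eq:C} says $\liminf_k\beta_k=0$. For $\beta_k\to0$, it says $\sum_k(1+\alpha_k)^{-2}=\infty$, which allows $\alpha_k=\sqrt k$.
\item[(v)] The results of this section hold run by run, so the parameters may be chosen adaptively. They also cover the forward-backward and Tseng variants in \cite[Section 4]{ANM25}, which are instances of Algorithm 1.
\end{itemize}

\subsection{Convergence analysis of Algorithm 1}

The main result here is Theorem \ref{th:conv}. The first two statements adapt estimates from \cite{SS00,ANM25}.

\begin{proposition}\label{pr:mono}
The sequence $(\|p^k-p^0\|_\gamma)$ is nondecreasing, and
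\[
\|p^k-p^*\|_\gamma^2\le d_0^2-\|p^k-p^0\|_\gamma^2,\qquad\sum_{k\ge0}\|p^{k+1}-p^k\|_\gamma^2\le d_0^2 .
\]
\end{proposition}
\begin{proof}
Every $p\in W_k$ satisfies $\|p-p^0\|_\gamma^2\ge\|p-p^k\|_\gamma^2+\|p^k-p^0\|_\gamma^2$. Take $p=p^*$, then take $p=p^{k+1}$ and sum.
\end{proof}

Define
\[
\xi_k^2=\sum_{i=1}^n\big(\|G_i\wt z^k-x_i^k\|^2+\|y_i^k-\wt w_i^k\|^2\big),\qquad
\Delta_k=\frac{\|p^{k+1}-p^k\|_\gamma+\|\wt p^k-p^k\|_\gamma}{\tau_k}.
\]

\begin{lemma}\label{lem:res}
For all $k$, we have $\|\nabla\varphi_k\|_\gamma\le L\xi_k$, $\ \sum_i\eps_i^k\le\sigma_k^2\xi_k^2/2$ and $\xi_k\le2L\Delta_k$.
\end{lemma}
\begin{proof}
Put $a_i=G_i\wt z^k-x_i^k$, $b_i=y_i^k-\wt w_i^k$ and $G=(G_1,\dots,G_{n-1})$, so that $\|\sum_{i=1}^nG_i^*G_i\|=1+\|G\|^2$. We have $\sum_iG_i^*y_i^k=b_n+\sum_{i<n}G_i^*b_i$ and $x_i^k-G_ix_n^k=G_ia_n-a_i$. By Cauchy--Schwarz,
\[
\|\nabla\varphi_k\|_\gamma^2\le(1+\|G\|^2)\sum_i\big(\gamma^{-1}\|b_i\|^2+\|a_i\|^2\big)\le L^2\xi_k^2 .
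\]
Lemma \ref{lem:err} gives the second bound, and also $\varphi_k(\wt p^k)\ge\tau_k\xi_k^2/2$. Since $\varphi_k(p^{k+1})\le0$, we get $\tau_k\xi_k^2/2\le L\xi_k\|\wt p^k-p^{k+1}\|_\gamma\le L\xi_k\tau_k\Delta_k$.
\end{proof}

\begin{proposition}\label{pr:good}
Let $\eta\in(0,1]$, and let $J\subseteq I(\eta)$ be finite with $\eta^2\sum_{k\in J}\tau_k^2/(1+\alpha_k)^2\ge1$. Then $\Delta_k\le4\eta d_0$ for some $k\in J$.
\end{proposition}
\begin{proof}
Let $s_k=\|p^k-p^{k-1}\|_\gamma$. Proposition \ref{pr:mono} gives $\sum_{k\in J}(s_k^2+s_{k+1}^2)\le2d_0^2$. Hence some $k\in J$ has $\max\{s_k,s_{k+1}\}\le\sqrt2\,d_0\eta\tau_k/(1+\alpha_k)$. As $\beta_k\le\eta\tau_k\le1$, formula \eqref{eq:inertia} yields
\[
\tau_k\Delta_k\le s_{k+1}+2\alpha_ks_k+\eta\tau_kd_0\le(2\sqrt2+1)\eta\tau_kd_0.\qedhere
\]
\end{proof}

The proof in \cite{ANM25} shows that every weak cluster point lies in $\Se$. By Proposition \ref{pr:mono}, one such point is enough. Control conditions along a subsequence were used in a similar spirit for shrinking projection methods in \cite{KT09}.

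\begin{theorem}[Strong convergence of Algorithm 1]\label{th:conv}
If \eqref{eq:C} holds, then the whole sequence $(p^k)$ converges strongly to $p^*$, and $\liminf_k\Delta_k=0$. Along every subsequence with $\Delta_k\to0$, we also have $x_i^k\to G_iz^*$ and $y_i^k\to w_i^*$ for $i=1,\dots,n$.
\end{theorem}
\begin{proof}
By \eqref{eq:C}, Proposition \ref{pr:good} applies to a subset of any tail of any $I(\eta)$. So $\liminf_k\Delta_k=0$. Take a subsequence along which $\Delta_k\to0$ and $p^k\rightharpoonup\bar p$. Along it $\wt p^k-p^k\to0$, because $\tau_k\le1$. By Lemma \ref{lem:res}, the quantities $\xi_k$, $\nabla\varphi_k$ and $\sum_i\eps_i^k$ tend to zero as well. Thus $(x_n^k,y_1^k,\dots,y_{n-1}^k)\rightharpoonup\bar p$, and Lemma \ref{lem:closed} gives $\bar p\in\Se$.

Consequently $d_0\le\|\bar p-p^0\|_\gamma\le\lim_k\|p^k-p^0\|_\gamma$, where the limit exists along the full sequence by monotonicity. Proposition \ref{pr:mono} now gives $p^k\to p^*$. Finally, $\Delta_k\to0$ implies $\wt p^k\to p^*$ and $\xi_k\to0$, which proves the last claim.
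\end{proof}

If $\inf_k\tau_k>0$, $\sup_k\alpha_k<\infty$ and $\beta_k\to0$, then $\Delta_k\to0$ along the full sequence. So Theorem \ref{th:conv} contains all of \cite[Theorem 3.13]{ANM25}.

\subsection{Iteration-complexity analysis of Algorithm 1}

\begin{theorem}[Pointwise iteration-complexity of Algorithm 1]\label{th:comp}
For arbitrary parameters and every $\eta\in(0,1]$ with $N(\eta)<\infty$, there is $k<N(\eta)$ such that
\[
\|\nabla\varphi_k\|_\gamma\le8L^2d_0\,\eta,\qquad\sum_{i=1}^n\eps_i^k\le32\sigma_k^2L^2d_0^2\,\eta^2 .
\]
\end{theorem}
\begin{proof}
Apply Proposition \ref{pr:good} with $J=\{k\in I(\eta):k<N(\eta)\}$, and then Lemma \ref{lem:res}.
\end{proof}

Under \eqref{eq:old}, let $\underline\tau=\inf_k\tau_k$, $\bar\alpha=\sup_k\alpha_k$ and $\bar s=\sum_k\beta_k^2$. At most $\bar s/(\eta\underline\tau)^2$ indices lie outside $I(\eta)$, so $N(\eta)\le\lceil((1+\bar\alpha)^2+\bar s)/(\eta\underline\tau)^2\rceil$. This recovers the rates of \cite[Theorem 3.14]{ANM25}.

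\section{Slow runs of the inertial projective splitting algorithm}\label{sec:slow}

For $N\le\infty$, call a run \emph{$(\eta,N)$-slow} if its spaces are finite dimensional, $d_0>0$, and
\[
\|\nabla\varphi_k\|_\gamma\ge\eta d_0\quad\text{and}\quad\dist(p^k,\Se)\ge d_0/6\qquad\text{for all }k<N .
\]
We look for $(c\eta,N(\eta))$-slow runs with $c$ independent of $\eta$. They show that Theorem \ref{th:comp} is sharp and, when $N(\eta)=\infty$, that convergence fails.

\begin{assumption}\label{as:B}
There are $\sigma\in(0,1/2]$ and $q\ge1$ such that $\sigma_k\ge\sigma$ and $(1-\sigma_k^2)\mu_k\le q\tau_k$ for all $k$. Here either $\mu_k=\lambda_n^k$ for all $k$, or $\mu_k=1/\lambda_1^k$ for all $k$.
\end{assumption}

If $\inf_k\sigma_k>0$, this covers the stepsizes in \eqref{eq:old}. It also covers every common stepsize $\lambda_1^k=\dots=\lambda_n^k$ that is bounded above or bounded away from zero.

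\medskip
\noindent{\bf Reduction to one operator.} A \emph{model run} for a maximal monotone $T$, with stepsizes $\lambda_k$, starts from $z^{-1}=z^0$. It defines $\wt z^k$ as in \eqref{eq:inertia} and picks $y^k\in T^{[\eps_k]}(x^k)$ with
\begin{equation}\label{eq:model}
\|\lambda_ky^k+x^k-\wt z^k\|^2+2\lambda_k\eps_k\le\sigma^2\big(\|\wt z^k-x^k\|^2+\|\lambda_ky^k\|^2\big).
\end{equation}
It then sets $z^{k+1}=P_{H_k\cap W_k}(z^0)$, where $W_k=\{z:\ip{z^0-z^k}{z-z^k}\le0\}$ and
\[
H_k=\{\ell_k\le0\},\qquad\ell_k(z)=\lambda_k\big(\ip{z-x^k}{y^k}-\eps_k\big).
\]
Under Assumption \ref{as:B} put
\begin{equation}\label{eq:h}
h_k=\frac{(1-\sigma_k^2)\mu_k}{2q(1-\sigma^2)}\in\Big[\frac{\tau_k}{2q},\ \tau_k\Big].
\end{equation}

\begin{lemma}\label{lem:embed}
Consider a finite-dimensional model run with $\lambda_k=\chi_kh_k$ and $\dist(z^0,T^{-1}(0))\le3$. Suppose that $\|y^k\|\ge\rho$ and $\dist(z^k,T^{-1}(0))\ge1/2$ for $k<N$. Then Algorithm 1, with $\mu_k$ replaced by $\chi_k\mu_k$, has a $(c_0\rho,N)$-slow run, where $c_0=1/(6q\max\{1,\gamma\})$.
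\end{lemma}
\begin{proof}
Divide $T$, $y^k$ and $\eps_k$ by $2q$, keeping their names, and use the stepsizes $\lambda_k'=2q\lambda_k$. This is a model run with the same $z^k$. We have $(1-\sigma^2)\lambda_k'=(1-\sigma_k^2)\chi_k\mu_k$ and $(1-\sigma^2)/\lambda_k'\ge(1-\sigma_k^2)/(\chi_k\mu_k)$. By \eqref{eq:err}, the triples therefore meet the error criterion for the stepsize $\chi_k\mu_k$ and the tolerance $\sigma_k$.

Take all $\HH_i$ equal, and $G_i=0$ for $i<n$. If $\mu_k=\lambda_n^k$, let $T_n=T$, $(x_n^k,y_n^k,\eps_n^k)=(x^k,y^k,\eps_k)$ and $p^k=(z^k,0,\dots,0)$. If $\mu_k=1/\lambda_1^k$, let $T_1=T^{-1}$, $(x_1^k,y_1^k,\eps_1^k)=(y^k,x^k,\eps_k)$ and $p^k=(0,z^k,0,\dots,0)$. The latter choice is admissible because \eqref{eq:err} is invariant under $(a,b,\lambda)\mapsto(-b,-a,1/\lambda)$. Let all other operators and triples be zero.

In both cases $\varphi_k$ is a positive multiple of $\ell_k$ in the nonzero block, so this is a run of Algorithm 1. In the first case distances are multiplied by $\sqrt\gamma$ and $\|\nabla\varphi_k\|_\gamma\ge\rho/(2q\sqrt\gamma)$. In the second, distances are unchanged and $\|\nabla\varphi_k\|_\gamma\ge\rho/(2q)$.
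\end{proof}

\noindent{\bf The test operator.} Let $\mathcal U$ be a Euclidean space with a unit vector $e$, and let $\theta\in(0,1/100]$ and $\rho\in(0,1]$. Write points of $\R\times\mathcal U$ as $z=(t,u)$. Take
\[
z^0=(-1,-\theta e),\qquad T=\partial f,\qquad
f(t,u)=\begin{cases}\rho\max\{1-t,0\}&\text{if }t\ge0,\ u=0,\\+\infty&\text{otherwise.}\end{cases}
\]
Then $T^{-1}(0)=[1,\infty)\times\{0\}$, which is within distance $3$ of $z^0$. The iterates will stay on the segment $[z^0,0]$ or in
\[
Z=\{(t,u):\ \|u\|\le\theta^2,\ -2\theta\|u\|\le t\le\theta\}.
\]
Both sets are at distance at least $1/2$ from $T^{-1}(0)$.

\begin{lemma}\label{lem:cut}
Let $\lambda>0$, $\delta=\lambda\rho$, and $x=(\zeta,0)$ with $\zeta\ge0$. Let $\ell$ be affine with gradient $V=(-\delta',Y)$, where $\delta'\ge\delta$. Suppose that $\ell(1,0)\le0$ and $\ell(0,0)\le\delta\zeta$. Then $y=V/\lambda$ and $\eps=-\ell(x)/\lambda$ satisfy $\eps\ge0$, $y\in T^{[\eps]}(x)$ and $\|y\|\ge\rho$.
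\end{lemma}
\begin{proof}
We have $\ell(t,0)\le\delta(\zeta-t)$ for $t\ge0$, so $\eps\ge0$. Also $\ell(t,0)\le0$ for $t\ge1$. Let $(g,v)\in T(t,0)$. Then $g\le-\rho$ if $t=0$, $g=-\rho$ if $0<t<1$, $g\in[-\rho,0]$ if $t=1$, and $g=0$ if $t>1$. In each case $\ell(t,0)\le\lambda g(t-\zeta)$. Hence
\[
\lambda\ip{x-(t,0)}{y-(g,v)}=\ell(x)-\ell(t,0)+\lambda g(t-\zeta)\ge-\lambda\eps.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Z}
Let $z=(t,u)\in Z$, and let $z'=(t',u')$ satisfy $z'-z\perp z-z^0$.
\begin{itemize}
\item[(a)] We have $|t'-t|\le2\theta\|u'-u\|$.
\item[(b)] If $\|u'\|\le\theta^2$ and $0\le\|z'-z^0\|^2-\|z^0\|^2\le\theta$, then $z'\in Z$.
\end{itemize}
\end{lemma}
\begin{proof}
Orthogonality gives $(1+t)|t'-t|\le(\theta+\theta^2)\|u'-u\|$, and $t\ge-2\theta^3$. This proves (a). In (b) it follows that $t'>-1$, and
\[
(1+t')^2=1+\|z'-z^0\|^2-\|z^0\|^2-2\theta\ip e{u'}-\|u'\|^2\in\big[1-3\theta\|u'\|,\ 1+2\theta\big].
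\]
Taking square roots gives $-2\theta\|u'\|\le t'\le\theta$.
\end{proof}

\subsection{Slow runs for adaptively chosen parameters}

We argue with a resisting oracle, in the manner of \cite{NY83}. Whenever the iterate must move, we spend the error allowance on a direction orthogonal to the recent iterates. This prevents the two inertial terms from combining to point along the domain of $T$.

\begin{proposition}\label{pr:online}
Let $\mathcal U=\R^4$, $\nu=\sigma/3$, $\theta=\nu^3/12$, $\eta\in(0,1]$ and $\rho=\theta^6\eta$. Let $\alpha_k,\beta_k\ge0$ and $\lambda_k\in(0,1]$ be revealed only at the start of iteration $k$. There is a model run with $\|y^k\|\ge\rho$ and $z^{k+1}\in Z$ for every $k$ such that
\[
\Gamma_{k+1}\le2,\qquad\text{where}\quad\Gamma_k=\eta^2\sum_{j<k,\ \beta_j\le\eta\lambda_j}\lambda_j^2 .
\]
\end{proposition}
\begin{proof}
At $k=0$ take the exact step $x^0=0$, $y^0=z^0/\lambda_0$, which gives $z^1=0$. Replacing $(\alpha_1,\beta_1)$ by $(0,\beta_1+(1+\beta_1)\alpha_1)$ preserves $\wt z^1$ and increases no $\Gamma_k$. So assume $\alpha_1=0$.

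Write $z^k=(t_k,u_k)$ and $c_1=\nu^2/6$. We maintain three properties, all true for $k=1$.
\begin{itemize}
\item[(I1)] $z^1,\dots,z^k\in Z$, and $z^{j+1}-z^j\perp z^j-z^0$ for $1\le j<k$.
\item[(I2)] Some unit vector $v\perp e$ satisfies $\ip v{u_k}\ge c_1\|u_k\|$ and, if $k\ge2$, also $\ip v{u_k-u_{k-1}}\ge c_1\|u_k-u_{k-1}\|$.
\item[(I3)] $\|u_k\|^2+\frac12\sum_{1\le j<k}\|z^{j+1}-z^j\|^2\le\theta^6\Gamma_k$.
\end{itemize}
Assume them for some $k\ge1$ with $\Gamma_{k+1}\le2$.

\medskip
\noindent{\bf Step 1: the extrapolated point.} We have $\wt z^k=(\wt t,\wt u)$, where
\begin{equation}\label{eq:tilde}
\begin{aligned}
\wt t&=t_k+(1+\beta_k)\alpha_k(t_k-t_{k-1})+\beta_k(1+t_k),\\
\wt u&=(1+\beta_k)\big(u_k+\alpha_k(u_k-u_{k-1})\big)+\theta\beta_ke .
\end{aligned}
\end{equation}
Put
\begin{equation}\label{eq:US}
U=\|\wt u\|,\qquad S=(1+\beta_k)\big(\|u_k\|+\alpha_k\|u_k-u_{k-1}\|\big),
\end{equation}
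and let $\delta=\lambda_k\rho$ and $R=U+\delta$. By (I2), $U\ge c_1S$. Since $\theta=\nu c_1/2$, this gives
\[
2\theta S\le\nu U,\qquad\theta\beta_k\le U+S\le U/\theta .
\]
Let $\bar z=(\bar t,0)$ satisfy $\bar z-z^k\perp z^k-z^0$, and set $\zeta=\wt t+\delta+\nu U$. Lemma \ref{lem:Z}(a) gives $|\bar t-t_k|\le2\theta\|u_k\|$ and, for $k\ge2$, $|t_k-t_{k-1}|\le2\theta\|u_k-u_{k-1}\|$. Together with $t_k\ge-2\theta\|u_k\|$, this yields $\max\{0,\bar t\}-2\theta S\le\wt t\le\bar t+2\theta S+2\beta_k$. Therefore
\begin{equation}\label{eq:zeta}
\max\{0,\bar t\}\le\zeta\le\bar t+3R/\theta^2 .
\end{equation}
Call $k$ \emph{near} if $\delta>\theta^3R$, and \emph{far} otherwise. If $k$ is near, then $\beta_k\le\delta/\theta^5\le\eta\lambda_k$ and $\zeta\le\bar t+3\theta\le1$. Put $\zeta'=\zeta$ if $k$ is near and $\zeta'=\bar t$ if $k$ is far. In both cases
\[
\zeta'\le\min\{\zeta,1\},\qquad\delta(\zeta-\zeta')\le3\theta R^2 .
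\]

\noindent{\bf Step 2: admissible cuts.} For any $Y$ with $\|Y-\wt u\|^2\le2\nu^2R^2$, take $x^k=(\zeta,0)$ and
\[
\ell_k(t,u)=\ip Yu+\delta(\zeta'-t).
\]
Lemma \ref{lem:cut} supplies $y^k$ and $\eps_k$. We have $\lambda_ky^k+x^k-\wt z^k=(\nu U,Y-\wt u)$ and $\lambda_k\eps_k=\delta(\zeta-\zeta')$. So the left side of \eqref{eq:model} is at most
\[
(3\nu^2+6\theta)R^2\le\sigma^2R^2/2\le\sigma^2(\delta^2+U^2)\le\sigma^2\|\wt z^k-x^k\|^2,
\]
and the cut is admissible.

\medskip
\noindent{\bf Step 3: the choice of $Y$.} If $\ip{\wt u}{u_k}+\delta(\zeta'-t_k)\le0$, take $Y=\wt u$. Then $z^{k+1}=z^k$ by Lemma \ref{lem:proj}(a), and (I1)--(I3) persist.

Otherwise pick a unit vector $v'\in\R^4$ orthogonal to $e$, $u_k$ and $u_{k-1}$, and hence to $\wt u$. Take
\[
Y=\wt u+\nu R\big(u_k/\|u_k\|-v'\big),
\]
reading $u_k/\|u_k\|$ as $0$ if $u_k=0$. Then $F:=\ell_k(z^k)>\nu R\|u_k\|$. Let $V=(-\delta,Y)$, and let $V^\perp$ be its component orthogonal to $z^k-z^0$. Since $(0,v')\perp z^k-z^0$, we have $\ip{V^\perp}{(0,v')}=-\nu R$. Thus $\nu R\le\|V^\perp\|\le\|V\|\le2R$.

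Put $a=F/\|V^\perp\|^2$, $z^+=(t^+,u^+)=z^k-aV^\perp$ and $s=\|z^+-z^k\|=F/\|V^\perp\|$. Then $\ell_k(z^+)=0$, and
\[
\|u_k\|\le\frac{2s}\nu,\qquad\|u^+\|\le\frac{3s}\nu,\qquad a\le\frac s{\nu R},\qquad\ip{v'}{u^+}=\ip{v'}{u^+-u_k}=a\nu R\ge\frac{\nu s}2 .
\]
So $z^+$ satisfies (I2) with the vector $v'$. Next, $\ip{V^\perp}{z^k-\bar z}=F-\ell_k(\bar z)$ and $aF=s^2$, whence
\[
\|u^+\|^2\le\|z^+-\bar z\|^2=\|z^k-\bar z\|^2-s^2+2a\delta(\zeta'-\bar t).
\]
The first term on the right is at most $(1+4\theta^2)\|u_k\|^2\le\|u_k\|^2+s^2/4$. The last term vanishes if $k$ is far. If $k$ is near, \eqref{eq:zeta} bounds it by
\[
\frac{6s\delta}{\nu\theta^2}\le\frac{s\delta}{\theta^3}\le\frac{s^2}4+\theta^6\eta^2\lambda_k^2 .
\]
Near indices are counted in $\Gamma_{k+1}$, so $z^+$ satisfies (I3), with right side at most $2\theta^6$. In particular $a\|V\|\le2s/\nu\le1/2\le\|z^k-z^0\|$, and Lemma \ref{lem:proj}(b) gives $z^{k+1}=z^+$.

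By Pythagoras, $\|z^{k+1}-z^0\|^2-\|z^0\|^2=\sum_{j=1}^k\|z^{j+1}-z^j\|^2\le4\theta^6$. Lemma \ref{lem:Z}(b) now gives (I1).
\end{proof}

Let $N_0(\eta)$ be the number \eqref{eq:N} with the factors $(1+\alpha_k)^{-2}$ deleted.

\begin{theorem}[Lower bound for adaptive parameters]\label{th:online}
There is $c=c(\sigma,q,\gamma)>0$ with the following property. Let the parameters of each iteration be chosen by any rule that depends on the earlier iterations and respects Assumption \ref{as:B}. Then for every $\eta\in(0,1]$ there is a $(c\eta,N_0(\eta))$-slow run. In particular:
\begin{itemize}
\item[(a)] for every $N\ge1$, some run has $\min_{k<N}\|\nabla\varphi_k\|_\gamma\ge cd_0/\sqrt N>0$;
\item[(b)] if the rule keeps $\alpha_k\le\bar\alpha$, then there is a $(c\eta/(1+\bar\alpha),N(\eta))$-slow run.
\end{itemize}
\end{theorem}
\begin{proof}
Use Proposition \ref{pr:online} with $\lambda_k=h_k$. Since $h_k\le\tau_k$, the analogue of \eqref{eq:Nbasic} for $N_0$ gives $\Gamma_{k+1}\le2$ for $k<N_0(\eta)$. Lemma \ref{lem:embed} then applies, with $c=c_0\theta^6$. Items (a) and (b) follow from $N_0(\eta)\ge\eta^{-2}$ and $N_0(\eta/(1+\bar\alpha))\ge N(\eta)$.
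\end{proof}

\subsection{Slow runs for large inertial parameters}

It remains to account for the factors $(1+\alpha_k)^{-2}$. We make the iterates zigzag in a plane, with amplitude inversely proportional to $1+\alpha_k$. Extrapolation magnifies these short moves enough to keep the error allowance large.

\begin{proposition}\label{pr:zigzag}
Let $\mathcal U=\R$ and $e=1$. Fix sequences $\alpha_k,\beta_k\ge0$ and $h_k\in(0,1]$ with $h_{k+1}\le Qh_k$, where $Q\ge1$. Let $\theta=\sigma^2/(100Q)$, $\omega>0$, $\rho=\theta^2\omega/4$ and $0\le m<N\le\infty$. Put $J=\{k:m+2\le k<N,\ 2\theta\beta_k\le\omega h_k\}$, and assume
\begin{equation}\label{eq:budget}
16\omega^2\Big(1+\sum_{k\in J}\frac{h_k^2}{(1+\alpha_k)^2}\Big)\le\theta^{10}.
\end{equation}
Suppose a model run has reached $z^m=rz^0$ and $\wt z^m=\wt rz^0$, with $\omega\le\wt r\le r\le1$. Then it can be continued so that
\[
\|y^k\|\ge\rho,\qquad z^{k+1}\in Z,\qquad\theta^7\le\lambda_k/h_k\le\theta^{-7}\qquad(m\le k<N).
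\]
If $\alpha_k\ge\theta^{-4}$ for all $k\in J$, one can take $\lambda_k=h_k$ for $m\le k<N$.
\end{proposition}
\begin{proof}
We first prescribe the points $z^k=(t_k,u_k)$ and then find cuts that produce them. Let $\wt t_k,\wt u_k,U_k,S_k$ be given by \eqref{eq:tilde} and \eqref{eq:US}.

\medskip
\noindent{\bf Step 1: the ordinates.} Put $b_{m+1}=\omega h_{m+1}$, $b_k=\omega h_k/(1+\alpha_k)$ for $k\in J$, and $b_k=0$ for the other $k>m+1$. For $k>m$ choose $|u_k|\in\{b_k,4b_k\}$ so that
\begin{equation}\label{eq:gap}
(1+\beta_{k+1})\alpha_{k+1}|u_k|\notin\big(\theta\beta_{k+1}/2,\ 2\theta\beta_{k+1}\big).
\end{equation}
At least one of the two values qualifies. Take $u_{m+1}>0$, and for $k>m$ give $u_{k+1}$ the sign opposite to that of $\wt u_k$. We claim that
\begin{equation}\label{eq:U}
u_k\wt u_k\ge0,\qquad U_k\ge\tfrac12\max\{S_k,\theta\beta_k\}\ge\omega h_k/4\qquad(m<k<N).
\end{equation}
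We have $u_{k-1}u_k\le0$, directly for $k=m+1$ and by the claim at $k-1$ otherwise. So $\wt u_k=\pm S_k+\theta\beta_k$, where the sign is that of $u_k$ if $u_k\ne0$. There are three cases.
\begin{itemize}
\item If $k=m+1$, the sign is $+$ and $S_k\ge\omega h_k$.
\item If $k\in J$, then $S_k\ge\omega h_k\ge2\theta\beta_k$.
\item Otherwise $u_k=0$ and $\theta\beta_k>\omega h_k/2$. By \eqref{eq:gap}, one of $S_k$ and $\theta\beta_k$ is at least twice the other.
\end{itemize}
Each case gives \eqref{eq:U}. From \eqref{eq:budget} and \eqref{eq:U} we also get
\begin{equation}\label{eq:small}
\sum_{j>m}u_j^2\le\theta^{10},\qquad|u_{k+1}|\le4Q\omega h_k\le16QU_k,\qquad\rho h_k\le\theta^2U_k .
\end{equation}

\noindent{\bf Step 2: the abscissae.} By the intermediate value theorem, some $t_{m+1}\in[-2\theta u_{m+1},0]$ gives $z^{m+1}\perp z^{m+1}-z^0$. Then $z^{m+1}\in Z$ and $\|z^{m+1}-z^0\|\le\|z^0\|$. For $k>m$ define $t_{k+1}$ by $z^{k+1}-z^k\perp z^k-z^0$.

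As $u_{m+2}\le0<u_{m+1}$, the origin lies on the segment $[z^{m+1},z^{m+2}]$, so $\|z^{m+2}-z^0\|\ge\|z^0\|$. While the points remain in $Z$, each step increases $\|z^k-z^0\|^2$ by $\|z^{k+1}-z^k\|^2\le2(u_{k+1}-u_k)^2$. These increases total at most $8\theta^{10}$. By induction and Lemma \ref{lem:Z}(b), all $z^k$ with $k>m$ lie in $Z$.

For $m<k<N$ we have $-2\theta|u_k-u_{k-1}|\le t_k-t_{k-1}\le|u_k-u_{k-1}|/\theta$. This follows from $z^m=(-r,-r\theta)$ if $k=m+1$, and from Lemma \ref{lem:Z}(a) otherwise. Also $|t_{k+1}-t_k|\le2\theta(2U_k+|u_{k+1}|)$. With \eqref{eq:tilde}, \eqref{eq:U} and \eqref{eq:small}, we find that $B_k:=\wt t_k-t_{k+1}$ satisfies
\begin{equation}\label{eq:B}
-8\theta U_k-2\theta|u_{k+1}|\le B_k\le5U_k/\theta .
\end{equation}

\noindent{\bf Step 3: iteration $m$.} Take $\lambda_m=h_m$, $x^m=0$, $\eps_m=0$ and $\lambda_my^m=\wt r(z^0-z^{m+1})$. The first coordinate of $y^m$ is at most $-\omega/2\le-\rho$, so $y^m\in T(0)$. The error vector in \eqref{eq:model} is $-\wt rz^{m+1}$, of norm at most $2\theta^5\wt r\le\sigma\|\wt z^m\|$. The projection of $z^0$ onto $H_m$ is $z^{m+1}$. It belongs to $W_m$ because $\ip{z^0}{z^{m+1}}=\|z^{m+1}\|^2\le8\theta^5\omega\le r\|z^0\|^2$.

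\medskip
\noindent{\bf Step 4: the later cuts.} Fix $m<k<N$. Drop the index from $U_k$ and $B_k$, and put $E=U|u_{k+1}|=-\wt u_ku_{k+1}$. We construct an admissible cut of the form
\begin{equation}\label{eq:ell}
\ell_k(t,u)=\wt u_k(u-u_{k+1})-\delta'(t-t_{k+1}),\qquad\lambda_k\rho\le\delta'\le5QU .
\end{equation}

\emph{Case 1: $|u_{k+1}|\le\theta^3U$.} Take
\[
\delta=\max\{\rho h_k,|u_{k+1}|/\theta\},\qquad\lambda_k=\delta/\rho,\qquad\delta'=\delta+2E,\qquad\zeta=\wt t_k+11\theta U,
\]
and $x^k=(\zeta,0)$. By \eqref{eq:small}, we have $1\le\lambda_k/h_k\le16Q\theta^{-3}$ and $\delta'\le2\theta^2U$. Also $E\le\theta\delta U$. By \eqref{eq:B}, $2\theta U\le\zeta-t_{k+1}\le6U/\theta$. In particular $\zeta\ge0$, since $z^{k+1}\in Z$. Moreover,
\[
\ell_k(1,0)\le E-\delta'/2\le0,\qquad\ell_k(0,0)=E+\delta't_{k+1}\le2E+\delta t_{k+1}\le\delta\zeta .
\]
So Lemma \ref{lem:cut} applies, and $\lambda_k\eps_k\le\delta'(\zeta-t_{k+1})\le12\theta U^2$. The error vector is $(11\theta U-\delta',0)$. The left side of \eqref{eq:model} is thus at most $(121\theta^2+24\theta)U^2\le2\sigma^2U^2$, and the right side is at least $2\sigma^2U^2$.

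\emph{Case 2: $|u_{k+1}|>\theta^3U$.} Let $\delta>0$ solve $\delta(\delta+B)=E$, and take $\delta'=\delta$ and $\lambda_k=\delta/\rho$. By \eqref{eq:small} and \eqref{eq:B},
\[
\delta\le\max\{-B,0\}+\sqrt E\le5QU,\qquad E/\delta=\delta+B\le6U/\theta .
\]
The second bound gives $\delta\ge\theta^4U/6$. Since $\rho h_k\le\theta^2U$ and $U\le4Q\omega h_k\theta^{-3}$, we get $\theta^2/6\le\lambda_k/h_k\le80Q^2\theta^{-5}$, which is within the required range. Also $U\le\theta^2$, so $2\theta|u_{k+1}|\le E/\delta\le6\theta$. Hence $\zeta:=\wt t_k+\delta=t_{k+1}+E/\delta$ lies in $[0,1]$. Therefore $x^k=(\zeta,0)$, $y^k=(-\rho,\wt u_k/\lambda_k)$, $\eps_k=0$ is an exact resolvent step, and its cut is \eqref{eq:ell}.

If $\alpha_j\ge\theta^{-4}$ for all $j\in J$, then $|u_{k+1}|\le4Q\theta^4\omega h_k\le\theta\rho h_k\le\theta^3U$. So Case 1 always occurs, with $\lambda_k=h_k$.

\medskip
\noindent{\bf Step 5: the projection.} Let $\kappa=(\theta+u_k)/(1+t_k)\in(0,2\theta]$ and $V=(-\delta',\wt u_k)$. Then
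\[
z^{k+1}-z^k=(u_{k+1}-u_k)(-\kappa,1),\qquad V^\perp=\frac{\wt u_k+\kappa\delta'}{1+\kappa^2}(-\kappa,1).
\]
We have $\kappa\delta'\le U/10$ and $\wt u_k(u_{k+1}-u_k)\le0$. So $z^{k+1}=z^k-aV^\perp$ with $0\le a\le3\theta^5/U$, and $a\|V\|\le18Q\theta^5\le\|z^k-z^0\|$. As $\ell_k(z^{k+1})=0$, Lemma \ref{lem:proj}(b) shows that $z^{k+1}$ is indeed the next iterate.
\end{proof}

\begin{theorem}[Lower bound for arbitrary inertial sequences]\label{th:large}
Let the parameters be fixed in advance and satisfy Assumption \ref{as:B} and $\tau_{k+1}\le q\tau_k$ for all $k$. There are $c,K>0$, depending only on $\sigma,q,\gamma$, for which the following hold.
\begin{itemize}
\item[(a)] For every $\eta\in(0,1]$ there is a $(c\eta,N(\eta))$-slow run in which each $\mu_k$ is multiplied by a factor in $[1/K,K]$ and all other parameters are unchanged.
\item[(b)] Suppose that, for some $\eta_0\in(0,1]$, only finitely many $k\in I(\eta_0)$ have $\alpha_k\le K$. Then for all small $\eta$ there is a $(c\eta,N(\eta))$-slow run with exactly the given parameters.
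\end{itemize}
\end{theorem}
\begin{proof}
We use Proposition \ref{pr:zigzag} with $h_k$ from \eqref{eq:h}, $Q=2q^2$, $\omega=\theta^6\eta$ and $N=N(\eta)$, followed by Lemma \ref{lem:embed}. Set $K=\theta^{-7}$ and $c=c_0\theta^8/4$. For any $m$ we have $J\subseteq I(\eta)$, so by \eqref{eq:Nbasic} the left side of \eqref{eq:budget} is at most $48\theta^{12}\le\theta^{10}$. Taking $m=0$ and $r=\wt r=1$ proves (a).

For (b), we spend the exceptional indices on the segment $[z^0,0]$. Independently of $\eta$, define $r_{-1}=r_0=1$ and
\[
\wt r_k=(1+\beta_k)\big(r_k+\alpha_k(r_k-r_{k-1})\big)-\beta_k .
\]
If $\wt r_k<0$, put $r_{k+1}=r_k$. If $\wt r_k>0$, call $k$ \emph{active} and pick $r_{k+1}\in(0,\sigma^2\wt r_k)$, different from every $\beta_j/(1+\beta_j)$ and such that $\wt r_{k+1}\ne0$. By induction, $(r_k)$ is positive and nonincreasing, $\wt r_k\le r_k$, and $\wt r_k$ never vanishes. The index $0$ is active.

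If there are infinitely many active indices, fix an active $m$ beyond all $k\in I(\eta_0)$ with $\alpha_k\le K$. Otherwise let $m$ be the last active index. In that case, for $k\ge m+2$ the inequality $\wt r_k<0$ gives $\beta_k>r_{m+1}$, so $J=\emptyset$ for small $\eta$. In both cases, for small $\eta$ we have $m<N(\eta)$, $\omega\le\wt r_m$, and $\alpha_k\ge\theta^{-4}$ on $J$.

It remains to realize $z^{k+1}=r_{k+1}z^0$ with $\lambda_k=h_k$ for the finitely many $k<m$, when $\rho$ is small. Note that $\wt z^k=\wt r_kz^0$.

If $k$ is active, take $x^k=0$, $y^k=\wt z^k/h_k\in T(0)$ and $\eps_k=\ip{y^k}{r_{k+1}z^0}$. Then \eqref{eq:model} holds because $r_{k+1}\le\sigma^2\wt r_k$. Also $H_k=\{z:\ip{z^0}z\le r_{k+1}\|z^0\|^2\}\subseteq W_k$, so $z^{k+1}=r_{k+1}z^0$.

If $k$ is not active, take the exact resolvent step. Then $x^k=(\zeta,0)$ with $|\wt r_k|\le\zeta\le|\wt r_k|+\rho$. As $\rho\to0$, we get $\ell_k(z^k)\to-\theta^2r_k|\wt r_k|<0$, so $z^{k+1}=z^k$.

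In both situations $\|y^k\|\ge\theta|\wt r_k|\ge\rho$ for small $\rho$.
\end{proof}

The change of stepsizes in (a) alters each $\tau_k$ by a factor of at most $K$, so it affects Theorem \ref{th:comp} only through its constants. We can now state the characterization.

\begin{theorem}[Exact condition for the convergence of Algorithm 1]\label{th:iff}
Fix $n\ge2$, $\gamma>0$ and parameter sequences with $\inf_k\sigma_k>0$. Assume one of the following:
\begin{itemize}
\item[(i)] $0<\underline\lambda\le\lambda_i^k\le\overline\lambda$ and $\sup_k\sigma_k<1$, with no restriction on $(\alpha_k)$ and $(\beta_k)$;
\item[(ii)] Assumption \ref{as:B} holds and $(\alpha_k)$ is bounded;
\item[(iii)] Assumption \ref{as:B} holds, $\sup_k\tau_{k+1}/\tau_k<\infty$ and $\alpha_k\to\infty$.
\end{itemize}
Then every run converges strongly to $P_{\Se}(p^0)$ if and only if \eqref{eq:C} holds. If \eqref{eq:C} fails, some finite-dimensional run has $\dist(p^k,\Se)\ge d_0/6>0$ for all $k$.
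\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{th:conv}. Suppose the series in \eqref{eq:C} converges for some $\eta_0$, which we may take in $(0,1]$. Then $N(\eta)=\infty$ for small $\eta$. In case (ii) apply Theorem \ref{th:online}(b). In case (iii) apply Theorem \ref{th:large}(b), enlarging $q$ if needed.

In case (i), $\inf_k\tau_k>0$, so the hypotheses of Theorem \ref{th:large} hold for some $\sigma$ and $q$. Moreover $\sum_{k\in I(\eta_0)}(1+\alpha_k)^{-2}<\infty$, so only finitely many $k\in I(\eta_0)$ have $\alpha_k\le K$. Theorem \ref{th:large}(b) applies again.
\end{proof}

As an example, fix a tolerance in $(0,1)$ and exponents $a,b,l\ge0$. Let $\alpha_k=(k+1)^a$ and $\beta_k=(k+1)^{-b}$, and let all stepsizes equal $(k+1)^{-l}$, or all equal $(k+1)^{l}$. Convergence is guaranteed exactly when
\[
a+l\le\tfrac12\quad\text{and}\quad b>l .
\]
If also $a+l<1/2$, Theorems \ref{th:comp}, \ref{th:online}(b) and \ref{th:large}(b) show that the worst case of $\min_{k<N}\|\nabla\varphi_k\|_\gamma/d_0$ has exact order $N^{-\min\{1/2-a-l,\ b-l\}}$. Hypothesis \eqref{eq:old} covers only $a=l=0$ and $b>1/2$.

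\subsection{A slow run with exact resolvents}

The runs above exploit the errors. Without inertia, the order $N^{-1/2}$ is attained even with no errors. The following model run embeds into Algorithm 1 with $T_n=T$, as in Lemma \ref{lem:embed}.

\begin{proposition}
Let $\alpha_k=\beta_k=\sigma=0$, $\lambda_k=1$ and $N\ge4$. There is a model run in $\R^2$ with $\dist(z^0,T^{-1}(0))\le2$ and $\|y^k\|\ge1/(2\sqrt N)$ for all $k\le N$.
\end{proposition}
\begin{proof}
Let $u=1/(2\sqrt N)\le1/4$, $z^0=(-1,0)$, $t_1=0$ and $u_k=(-1)^{k-1}u$. For $k\ge1$ put $z^k=(t_k,u_k)$ and
\[
D_k=\frac{2u^2}{1+t_k},\qquad t_{k+1}=t_k+D_k,\qquad\delta_k=\frac{D_k+\sqrt{D_k^2+4u^2}}2,\qquad\zeta_k=t_k+\delta_k .
\]
Take $(x^0,y^0)=(z^1,z^0-z^1)$, and $x^k=(\zeta_k,0)$, $y^k=(-\delta_k,u_k)$ for $1\le k\le N$.

The number $\delta_k$ is an increasing $1$-Lipschitz function of $D_k$, and $(D_k)$ decreases. So $(\delta_k)$ decreases and $(\zeta_k)$ increases. For $k\le N$ we have $u\le\delta_k\le1/2$ and $u\le\zeta_k\le1$, and
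\[
\ip{x^k-x^0}{y^k-y^0}\ge u/2-2u^2\ge0,\qquad\ip{x^0-(1,0)}{y^0}=1-u^2>0 .
\]
Hence these pairs, together with $((1,0),0)$, form a monotone set. Let $T$ be a maximal monotone extension of it.

We have $x^k+y^k=z^k$, and the first iterate is $z^1$. For $k\ge1$, the point $z^{k+1}$ lies on the boundaries of $H_k$ and $W_k$, and
\[
z^0-z^{k+1}=b(z^0-z^k)+(1+b)y^k,\qquad b=\frac{1+t_{k+1}-\delta_k}{1+t_k+\delta_k}>0 .
\]
So it is the next iterate. Finally, $\|y^k\|\ge u$.
\end{proof}

\section{Conclusions}\label{sec:conc}

One series governs both the strong convergence and the pointwise complexity of the inexact inertial PS algorithm. Its divergence is always sufficient for convergence, and for the stepsizes of \cite{ANM25} and any positive tolerance it is also necessary. Inertia can be far larger than was previously allowed, but it cannot improve the worst-case order $k^{-1/2}$ of the inexact method.

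Some cases remain open. We do not prove that \eqref{eq:C} is necessary for exact resolvents, or outside cases (i)--(iii) of Theorem \ref{th:iff}. For unbounded $(\alpha_k)$ not covered by Theorem \ref{th:large}(b), the complexity bound is matched only after a bounded change of the stepsizes.

\appendix
\section{Algorithm 1 is well defined}\label{app:well}

Step 2 can always be carried out with exact resolvents. For Step 3 we repeat the induction of \cite{SS00,ANM25}. We have $\Se\subseteq W_0=\HHH$, and $\Se\subseteq H_k$ for every $k$. If $\Se\subseteq W_k$, then $H_k\cap W_k$ is nonempty, closed and convex, so $p^{k+1}$ exists. The variational inequality for the projection then gives $\Se\subseteq H_k\cap W_k\subseteq W_{k+1}$.

\section{An auxiliary result}\label{app:aux}

The next lemma is known; see \cite[Appendix B]{ANM25}, and \cite{ACS14} for the exact case.

\begin{lemma}\label{lem:closed}
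The set $\Se$ is closed and convex. If $(x_n^k,y_1^k,\dots,y_{n-1}^k)\rightharpoonup\bar p$, $\nabla\varphi_k\to0$ and $\sum_i\eps_i^k\to0$ along a subsequence, then $\bar p\in\Se$.
\end{lemma}
\begin{proof}
The statement does not depend on $\gamma$, so take $\gamma=1$. The operator
\[
M(p)=\Big(T_n(z)+\sum_{i<n}G_i^*w_i\Big)\times\prod_{i<n}\big(T_i^{-1}(w_i)-G_iz\big)
\]
is the sum of a maximal monotone operator and a bounded skew linear one. It is therefore maximal monotone, and $\Se=M^{-1}(0)$ is closed and convex.

Let $v\in M(p)$. Adding the $n$ inequalities that define the enlargements, and using skewness, we obtain
\[
\ip{(x_n^k,y_1^k,\dots,y_{n-1}^k)-p}{\nabla\varphi_k-v}\ge-\sum_i\eps_i^k .
\]
In the limit $\ip{\bar p-p}{-v}\ge0$. Maximality gives $0\in M(\bar p)$.
\end{proof}

\end{document}
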